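# Optimal Filtering of the Fast Noise from Subsampled Data with a Wiener Homogenization Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much discrete observations of the slow variable of a slow/fast system reveal about the fractional Brownian motion driving its fast Ornstein–Uhlenbeck component. We consider polynomial couplings whose homogenized limit is a Wiener process. This limit is independent of the driver, but the data need not be. For a generic coupling the transition occurs at the sampling step $\delta\asymp\varepsilon^{2-2H}$. Under coarser sampling, no square-integrable functional of the driver can be estimated better than by its mean. Under finer sampling, all of them can be estimated consistently.

At the critical step we compute the limit of the optimal error. The data are worth exactly one observation of the driver in additive Brownian noise, and the optimal filter is a weighted quadratic variation. These results hold for every Hermite rank in the Wiener regime if $1/2<H\le3/4$. If $H>3/4$, they hold for every rank except the smallest, where they can fail. For $H<3/4$ we also treat symmetric couplings. Generic odd ones have critical step $\varepsilon^{3/2-H}$, and even ones reveal nothing at any step $\varepsilon^\alpha$ with $\alpha<1$.

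## 1 Introduction

This article determines the limit, as $\varepsilon\to0$, of the estimation error

$$
\operatorname{mmse}_{\varepsilon,\delta}(\Phi)=\mathbb E\big|\Phi-\mathbb E[\Phi\mid\mathcal D]\big|^2,\qquad \mathcal D=\sigma\big(X^\varepsilon_{i\delta}:0\le i\delta\le1\big),\tag{1.1}
$$

where $\Phi$ is a square-integrable functional of $(B_t)_{t\in[0,1]}$ and

$$
dX^\varepsilon_t=\varepsilon^{-1/2}G(Y^\varepsilon_t)\,dt,\qquad dY^\varepsilon_t=-\varepsilon^{-1}Y^\varepsilon_t\,dt+\varepsilon^{-H}dB_t,\qquad X_0^\varepsilon=0.\tag{1.2}
$$

The driver $B$ is a fractional Brownian motion with Hurst parameter $H\in(1/2,1)$, scaled so that the stationary process $Y^\varepsilon$ has unit variance. The coupling $G=\sum_{q=m}^dc_qH_q$ is a polynomial of Hermite rank $m$. Throughout, we assume

$$
H^*(m):=1-m(1-H)<1/2 .
$$

Then $X^\varepsilon$ converges in law to a multiple of a Wiener process [6, 11]. By the Peccati–Tudor theorem [17], this limit is independent of $B$.

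Alonso-Martin [1] studies inference on the homogenized limit of this system, using the subsampling principle of Pavliotis and Stuart [16]; the linear case is treated in [2]. For a single Hermite polynomial, he shows that the quadratic variation estimates the effective diffusivity whenever $\varepsilon\ll\delta\ll1$. In the complementary regime $H^*(m)>1/2$, he finds that its rescaled error converges in $L^2$ to a Rosenblatt variable built from the driver itself. This raises a question about the Wiener regime. The limit has forgotten the driver completely. Have the subsampled data?

The answer changes at a sharp threshold inside the window $\varepsilon\ll\delta\ll1$. The slow modes of $B$ shift the local mean of $Y^\varepsilon$ by an amount of order $\varepsilon^{1-H}$. This changes the variance of the increments of $X^\varepsilon$ by a relative amount of order $b_2\varepsilon^{1-H}$, where $b_2$ is an explicit constant. The data measure that variance with accuracy $\sqrt\delta$. We prove that nothing else in the data helps. If $\varepsilon^{2-2H}/\delta\to\lambda<\infty$, then for every $\Phi$

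$$
\operatorname{mmse}_{\varepsilon,\delta}(\Phi)\longrightarrow\mathbb E\big|\Phi-\mathbb E[\Phi\mid \tau B_t+W_t,\ 0\le t\le1]\big|^2,\qquad\tau=b_2\sqrt{\lambda/2},\tag{1.3}
$$

where $W$ is an independent Brownian motion. For odd $G$ the constant $b_2$ vanishes, and skewness takes over the role of variance. The cases we treat are the following.

| Coupling | Range | Critical step | Optimal statistic |
|---|---|---|---|
| $b_2\ne0$ | $m=2$ or $H^*(m-1)\le1/2$ | $\varepsilon^{2-2H}$ | quadratic variation |
| odd, $b_3\neq0$ | $H<3/4$ | $\varepsilon^{3/2-H}$ | third Hermite variation |
| even | $H<3/4$ | no information at $\varepsilon^\alpha$, $\alpha<1$ | none |

The closest earlier results concern particular statistics. Chronopoulou, Tudor and Viens [8] showed that the variations of a Hermite process reproduce other Hermite processes. Clausel, Roueff, Taqqu and Tudor [9, 10] found that consecutive Hermite coefficients create a first-chaos term in quadratic statistics, and this is the mechanism behind $b_2$. Assaad [3] studies long memory hidden in quadratic variations of rough generalized Hermite processes. The limit model in (1.3) is Cheridito's mixed fractional Brownian motion [7], whose filtering theory is developed in [5].

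To our knowledge, no previous result for (1.2) identifies the optimal filter or bounds the error of all estimators of the driver. The difficulty is that (1.1) involves arbitrary measurable functions of about $1/\delta$ non-Gaussian, dependent variables. Convergence in law says nothing about such functions, and high-dimensional Breuer–Major bounds such as [4] control the data only through their distance to a Gaussian vector. We instead prove an integration by parts inequality whose constant does not depend on the number of observations. Combining it with the cumulant expansion of Nourdin and Peccati [13] gives a Stein equation for the conditional law of $B$.

### 1.1 Organization and notation

Section 2 collects preliminaries. Section 3 proves the integration by parts inequality and finds a $\sigma$-field given which the increments are independent. Section 4 studies the relevant variations at the critical step. Section 5 contains the main theorem. Section 6 treats single Hermite polynomials, even couplings and the excluded rank. The diagram estimates are in the appendices.

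We write $\lesssim$ for an inequality up to a constant independent of $\varepsilon$ and $\delta$, and $\asymp$ for a two-sided bound. We set $\langle t\rangle=1+|t|$ and

$$
\theta=2-2H,\qquad n=\delta/\varepsilon,\qquad N=\lfloor1/\delta\rfloor,\qquad\mu=\varepsilon^{\theta/2}.
$$

The standing assumption reads $m\theta>1$, so $m\ge2$. The parameters $H,G,\varepsilon$ are treated as known, which only strengthens the lower bounds.

## 2 Preliminaries

### 2.1 Analysis on the Wiener space

Let $\mathcal W$ be an isonormal process over a Hilbert space $\mathfrak H$. We write $I_q$ for multiple integrals and $J_q$ for chaos projections. The Malliavin derivative is $D$, its adjoint is $\operatorname{div}$, the Ornstein–Uhlenbeck generator is $L$, and $\|\cdot\|_{r,p}$ are the Sobolev norms. A *polynomial* is an element of a finite sum of chaoses. Degrees will always be bounded independently of $\varepsilon$.

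Besides the product and diagram formulae, we use the following facts from [14, 15].

* **(W1)** On scalar or Hilbert-valued polynomials of bounded degree, the norms $\|\cdot\|_{r,p}$, $2\le p<\infty$, are all equivalent to the $L^2$ norm.
* **(W2)** $\|\operatorname{div}u\|_{r,p}\lesssim\|u\|_{r+1,p}$ for $1<p<\infty$.
* **(W3)** $\mathbb E[A\Psi]=\mathbb EA\,\mathbb E\Psi+\mathbb E\langle-DL^{-1}A,D\Psi\rangle$ for $A,\Psi\in\mathbb D^{1,2}$.
* **(W4)** If $P$ is an orthogonal projection in $\mathfrak H$, then $\|A-\mathbb E[A\mid\mathcal W|_{\ker P}]\|_2^2\le\mathbb E\|PDA\|^2$.

### 2.2 The fast component

Put $\kappa=1/\Gamma(2H-1)$. For $f\in C[0,1]$, set

$$
B(f)=\int_0^1f\,dB,\qquad Kf(t)=\kappa\int_0^1|t-s|^{-\theta}f(s)\,ds .
$$

Then $\mathbb E[B(f)B(g)]=\int_0^1gKf$. The function $Kf$ is bounded and uniformly continuous on $\mathbb R$.

Only the joint law of $(B,Y^\varepsilon)$ matters. We realize it from white noise on the set of intervals, a representation familiar from traffic models [12]. Let $\mathfrak H=L^2(\nu)$, where

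$$
\nu(da\,db)=\kappa\theta(1+\theta)(b-a)^{-2-\theta}\,da\,db
$$

is a measure on intervals $[a,b]$. The intervals containing both $s$ and $t$ have measure $\kappa|s-t|^{-\theta}$.

For a function $u$, let $\hat u([a,b])=\int_a^bu$. Let $y_t=\hat u$ for $u(s)=e^{-(t-s)}1_{s\le t}$. We take

$$
Y_t=\mathcal W(y_t),\qquad Y^\varepsilon_t=Y_{t/\varepsilon},\qquad B(f)=\varepsilon^H\mathcal W\big(\widehat{f(\varepsilon\,\cdot)}\big).
$$

The covariance of $Y$ is

$$
\rho(t)=\frac\kappa2\int_{\mathbb R}e^{-|u|}|t-u|^{-\theta}du .
$$

It is positive, with $\rho(0)=1$ and $\rho(t)\sim\kappa|t|^{-\theta}$ at infinity. Hence $\rho\asymp\langle\cdot\rangle^{-\theta}$.

Write $D_f$ for differentiation along the kernel of $B(f)$. Then

$$
D_fY_s=\mu\,\psi_f(s),\qquad\psi_f(s)=\int_0^\infty e^{-u}Kf(\varepsilon(s-u))\,du=Kf(\varepsilon s)+o(1),\tag{2.1}
$$

uniformly in $s$. Also, $\mu^{-1}Y^\varepsilon$ is the convolution of $dB$ with the approximate identity $\varepsilon^{-1}e^{-t/\varepsilon}1_{t\ge0}$, and its covariance is $O(|s-t|^{-\theta})$. Therefore, if $g_\varepsilon$ is uniformly bounded and converges to $g$ in $L^1[0,1]$,

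$$
\Big\|\mu^{-1}\int_0^1g_\varepsilon(t)Y^\varepsilon_t\,dt-B(g)\Big\|_2\to0.\tag{2.2}
$$

### 2.3 Constants

Rescaling $G$ does not change $\mathcal D$, so we normalize $\sum_qq!\,c_q^2\int_{\mathbb R}\rho^q=1$. The $\sigma$-field $\mathcal D$ is generated by $F=(F_0,\dots,F_{N-1})$, where

$$
F_i=\frac{X^\varepsilon_{(i+1)\delta}-X^\varepsilon_{i\delta}}{\sqrt\delta}=\frac1{\sqrt n}\int_{T_i}G(Y_s)\,ds,\qquad T_i=[in,(i+1)n].
$$

Since $\rho^m$ is integrable, the Breuer–Major theorem [6] gives $F_i\Rightarrow\mathcal N(0,1)$ as $n\to\infty$. The variances are bounded, so by (W1) all moments converge.

We work under one of two hypotheses, indexed by $k\in\{2,3\}$.

* **(A$_2$)** Either $m=2$ or $(m-1)\theta\ge1$.
* **(A$_3$)** $G$ is odd and $\theta>1/2$.

If $H\le3/4$, then (A$_2$) holds for every rank in the Wiener regime. If $H>3/4$, it excludes at most the smallest one.

**Lemma 2.1.** *Assume* (A$_k$). *Take a loopless multigraph on $\{1,\dots,k\}$ with degree at least $m-1$ at vertex $1$ and at least $m$ elsewhere. Then $\prod_{\text{edges }ab}\rho(s_a-s_b)$ is integrable in $(s_2,\dots,s_k)$.*

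*Proof.* For $k=2$ there are at least $m$ edges. For $k=3$ we have $m\ge3$ and $\rho\in L^2$. If two edge multiplicities are at least $2$, integrate along those two edges. Otherwise the degree bounds force the multiplicities to be $1$, $1$ and at least $2$. Young's inequality then bounds the integral by $\|\rho\|_2^2\|\rho^2\|_1$. ∎

By the diagram formula, the joint cumulant

$$
\chi_k(s_2,\dots,s_k)=\operatorname{cum}\big(G'(Y_0),G(Y_{s_2}),\dots,G(Y_{s_k})\big)
$$

is thus integrable. We define

$$
b_k=k\int_{\mathbb R^{k-1}}\chi_k,\qquad\text{so that}\qquad b_2=2\sum_q(q+1)!\,c_qc_{q+1}\int_{\mathbb R}\rho^q .
$$

For $s\in T_i$, let $b_{k,n}(s)=k\int_{T_i^{k-1}}\chi_k(s_2-s,\dots,s_k-s)\,ds_2\cdots ds_k$. These functions are uniformly bounded. Since $G(Y_s)$ and $G'(Y_s)$ are centred,

$$
\mathbb E\,DH_k(F_i)=n^{-k/2}\int_{T_i}b_{k,n}(s)\,y_s\,ds,\qquad\frac1n\int_{T_i}|b_{k,n}-b_k|\to0.\tag{2.3}
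$$

We call $\delta$ *critical* if

$$
\varepsilon^{k-2H}/\delta^{k-1}\to\lambda\in(0,\infty),\qquad\text{and we then set }\ \tau=b_k\sqrt{\lambda/k!}\,.
$$

In this case $n$ and $N$ grow like positive powers of $1/\varepsilon$, and

$$
N\mu^2n^{2-k}\to\lambda,\qquad N^{1-\theta}\asymp n^{\theta+k-2}.\tag{2.4}
$$

### 2.4 The limiting observation model

Let $Q^\tau=\tau B+W$ on $[0,1]$, with $W$ an independent Brownian motion. Write $\operatorname{mmse}^\tau(\Phi)$ for the analogue of (1.1) given $Q^\tau$.

The operator $K$ is compact on $C[0,1]$ and positive semidefinite. So for each $g\in C[0,1]$ there is a unique $f\in C[0,1]$ with

$$
f+\tau^2Kf=g.\qquad\text{Put }\ v=\int_0^1gKf.\tag{2.5}
$$

The variable $B(g)-\tau Q^\tau(Kf)=B(f)-\tau W(Kf)$ has variance $v$ and is uncorrelated with $Q^\tau$. Hence

$$
\mathbb E\big[e^{iB(g)}\mid Q^\tau\big]=\exp\big(i\tau Q^\tau(Kf)-v/2\big).\tag{2.6}
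$$

Linear combinations of the variables $e^{iB(g)}$ are dense among square-integrable functionals, and $\Phi\mapsto\operatorname{mmse}^\tau(\Phi)^{1/2}$ is $1$-Lipschitz. As $\tau\to0$, the right side of (2.6) tends to $\mathbb Ee^{iB(g)}$. Also $v\le\tau^{-2}\int_0^1 g^2$, by comparison with the estimator $Q^\tau(g)/\tau$. Consequently

$$
\lim_{\tau\to0}\operatorname{mmse}^\tau(\Phi)=\operatorname{Var}\Phi,\qquad\lim_{|\tau|\to\infty}\operatorname{mmse}^\tau(\Phi)=0.\tag{2.7}
$$

## 3 Regularity and conditional independence of the increments

This section uses only $m\theta>1$ and $n\to\infty$. Test functions $\varphi$ are smooth and bounded, with bounded derivatives. For a random array $A=(A_{\mathbf i})$ indexed by $\{0,\dots,N-1\}^l$, let $\|A\|^2=\sum_{\mathbf i}\mathbb EA_{\mathbf i}^2$.

**Lemma 3.1.** *Fix $l\ge1$. For all large $n$ and every array $A$ of polynomials of bounded degree,*

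$$
\big|\mathbb E\langle A,\nabla^l\varphi(F)\rangle\big|\lesssim\|A\|\,\|\varphi(F)\|_2 .
$$

*The constant does not depend on $N$, $n$ or $\varphi$.*

*Proof.* **Step 1: local directions.** Fix a nonzero $\beta\ge0$ in $C_c^\infty(0,1/2)$ and a bounded probability density $\zeta$ on $(3/4,1)$. Put $u=\beta+\beta'$, and define $h\in\mathfrak H$ by

$$
h(a,b)\,\nu(da\,db)=u'(a)\zeta(b)\,da\,db .
$$

The integral of $h$ over the intervals containing $s$ is $u(s)$. It follows that $\langle h,y_t\rangle=\beta(t)$. Scale $\beta$ so that $\|h\|=1$.

Let $h_{ij}$ and $\beta_{ij}$ be the translates by $in+j$, for $0\le j<\lfloor n\rfloor$. The $h_{ij}$ have disjoint supports. Therefore

$$
Y=\tilde Y+\sum_{i,j}\mathcal W(h_{ij})\beta_{ij},
$$

where the $\mathcal W(h_{ij})$ are independent standard normal variables, independent of $\tilde Y$. Define

$$
Z_{ij}=\int G'(Y_t)\beta_{ij}(t)\,dt,\qquad\Sigma_i=\frac1n\sum_jZ_{ij}^2,\qquad w_i=\frac1{\Sigma_i\sqrt n}\sum_jZ_{ij}h_{ij}.
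$$

Then $\langle w_i,DF_{i'}\rangle=1_{i=i'}$.

**Step 2: inverse moments.** Given $\tilde Y$, the variable $Z_{ij}$ is a polynomial in $\mathcal W(h_{ij})$ alone. Its degree is $d-1$, and its leading coefficient is the nonzero constant $d\,c_d\int\beta^d$. Factorizing this polynomial gives

$$
\mathbb P(|Z_{ij}|\le x\mid\tilde Y)\lesssim x^{1/(d-1)}.
$$

Hence there is a deterministic $\eta>0$ such that $\mathbb E[e^{-tZ_{ij}^2}\mid\tilde Y]\le(1+t)^{-\eta}$ for all $t\ge0$. By conditional independence,

$$
\mathbb E\Sigma_i^{-p}\le\frac1{\Gamma(p)}\int_0^\infty t^{p-1}(1+t/n)^{-\eta\lfloor n\rfloor}dt .
$$

For each $p$, the right side is bounded for large $n$. Since $\mathbb E\Sigma_i\lesssim1$, (W1) now gives $\|w_i\|_{r,p}\lesssim1$ for each $r,p$ and all large $n$.

**Step 3: removing one derivative.** Put $(\mathcal TA)_{\mathbf i}=\operatorname{div}\big(\sum_jA_{\mathbf i,j}w_j\big)$, an array with one index fewer. Duality gives

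$$
\mathbb E\langle A,\nabla^l\varphi(F)\rangle=\mathbb E\langle\mathcal TA,\nabla^{l-1}\varphi(F)\rangle .
$$

The $w_j$ take values in mutually orthogonal deterministic subspaces. For $p\ge2$, (W2), Minkowski's inequality in $L^{p/2}$ and Hölder's inequality therefore give

$$
\|(\mathcal TA)_{\mathbf i}\|_{r,p}^2\lesssim\sum_j\|A_{\mathbf i,j}w_j\|_{r+1,p}^2\lesssim\sum_j\|A_{\mathbf i,j}\|_{r+1,2p}^2 .
$$

Iterating $l$ times and using (W1), we get $\|\mathcal T^lA\|_2\lesssim\|A\|$. ∎

Let $\mathfrak H_i$ consist of the $h\in\mathfrak H$ that are supported on intervals contained in $T_i$ and satisfy $\langle h,y_{(i+1)n}\rangle=0$. These spaces are mutually orthogonal, and $h_{ij}\in\mathfrak H_i$. Let $P$ project onto the orthogonal complement of their sum. Define

$$
\mathcal S=\sigma\big(\mathcal W(Ph):h\in\mathfrak H\big),\qquad\eta_n=n^{-\theta}\int_{-n}^n\rho^{m-1}.
$$

Note that $\eta_n\to0$, and that $\eta_n\lesssim n^{-\theta}\log n$ if $(m-1)\theta\ge1$.

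**Lemma 3.2.** *Given $\mathcal S$, the restrictions of $Y$ to the blocks $T_i$ are independent. The variable $F_i^\circ=\mathbb E[F_i\mid\mathcal W|_{\mathfrak H_i}]$ is independent of $\mathcal S$, and*

$$
\|F_i-F_i^\circ\|_2^2\lesssim\eta_n,\qquad\|B(g)-\mathbb E[B(g)\mid\mathcal S]\|_2^2\lesssim\delta^{2H-1}\quad(g\in C[0,1]).
$$

*Proof.* On intervals contained in $T_i$, the kernel $y_t$ vanishes if $t\le in$. It is proportional to $y_{(i+1)n}$ there if $t\ge(i+1)n$. So $y_t\perp\mathfrak H_i$ unless $t$ lies in the interior of $T_i$. This proves conditional independence. By translation invariance it suffices to treat $i=0$.

Let $t\in T_0$ and $\ell=\min(t,n-t)$. We claim that $\|Py_t\|^2\lesssim\langle\ell\rangle^{-\theta}$, which is trivial if $\ell\le1$. The vector $Py_t$ is the sum of two parts.

The first is the projection of $y_t$ onto $z=y_n1_{\{[a,b]\subset T_0\}}$. It has norm $O(\rho(n-t))$, because $0\le\langle y_t,z\rangle\le\rho(n-t)$ and $\|z\|\gtrsim1$.

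The second is the restriction of $y_t$ to intervals not contained in $T_0$. Write

$$
y_t=e^{-\ell/2}y_{t-\ell/2}+\int_{t-\ell/2}^te^{-(t-u)}1_{\{u\in[a,b]\}}\,du .
$$

Such an interval containing a point $u\in[t-\ell/2,t]$ has length at least $\ell/2$. For each $u$, these intervals have measure $O(\ell^{-\theta})$. Minkowski's inequality proves the claim.

Now (W4) gives

$$
\|F_0-F_0^\circ\|_2^2\lesssim\frac1n\iint_{T_0^2}\rho(s-t)^{m-1}\|Py_s\|\|Py_t\|\,ds\,dt\le\frac1n\int_{-n}^n\rho^{m-1}\int_{T_0}\|Py_t\|^2dt\lesssim\eta_n .
$$

Finally, the restriction of the kernel of $B(g)$ to intervals inside one block has squared norm $O(\delta^{2H})$, and there are $N$ blocks. ∎

By (W1), for every polynomial function $R$ it follows that

$$
\big\|\mathbb E[R(F_i)\mid\mathcal S]-\mathbb ER(F_i)\big\|_2^2\lesssim\eta_n.\tag{3.1}
$$

**Lemma 3.3.** *For $k\in\{2,3\}$ there are $\sigma(F_i)\vee\mathcal S$-measurable variables $\Lambda_i$ such that*

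$$
\mathbb E[\partial_i^k\varphi(F)\mid\mathcal S]=\mathbb E[\Lambda_i\varphi(F)\mid\mathcal S],\qquad\max_i\|\Lambda_i-H_k(F_i)\|_4\to0 .
$$

*In particular, $\mathbb E[\Lambda_i\mid\mathcal S]=0$.*

*Proof.* Put $\Xi_0=1$ and $\Xi_{l+1}=\operatorname{div}(\Xi_lw_i)$. Each $\Xi_l$ is bounded in any given $L^p$ for large $n$. Since $w_i\in\mathfrak H_i$, functions $\phi$ of one variable satisfy

$$
\mathbb E[\phi^{(l)}(F_i)\mid\mathcal S]=\mathbb E[\Xi_l\,\phi(F_i)\mid\mathcal S].\tag{3.2}
$$

Take $\Lambda_i=\mathbb E[\Xi_k\mid F_i,\mathcal S]$. The first assertion follows from (3.2) and conditional independence.

By Lemma 3.2, $\mathbb E[e^{itF_i}\mid\mathcal S]\to e^{-t^2/2}$ in $L^1$ for each $t$. By (3.2), its $L^1$ norm is $O(\langle t\rangle^{-k-2})$. Fourier inversion shows that the conditional density $p$ of $F_i$ and its derivative $p^{(k)}$ converge uniformly, in probability, to their Gaussian counterparts.

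Equation (3.2) also gives $\Lambda_i=(-1)^kp^{(k)}(F_i)/p(F_i)$. As $F_i$ is tight, $\Lambda_i-H_k(F_i)\to0$ in probability. Boundedness in $L^8$ upgrades this to $L^4$. Uniformity in $i$ follows from translation invariance. ∎

## 4 Hermite variations at the critical step

In this section we assume (A$_k$) and that $\delta$ is critical. For $g\in C[0,1]$, define the statistic

$$
Q_\varepsilon(g)=\frac1{\sqrt{k!\,N}}\sum_{i=0}^{N-1}g(i\delta)\big(H_k(F_i)-\mathbb EH_k(F_i)\big).
$$

For $k=2$ this is a centred, weighted quadratic variation.

**Proposition 4.1.** *We have $\|\mathbb E[Q_\varepsilon(g)\mid\mathcal S]-\tau B(g)\|_2\to0$. Moreover, $Q_\varepsilon(g)$ is bounded in every $L^p$ and converges in law to $Q^\tau(g)$.*

*Proof.* **Step 1: first chaos.** By (2.3) and (2.4),

$$
J_1Q_\varepsilon(g)=\mu^{-1}\int_0^1g_\varepsilon(t)Y_t^\varepsilon\,dt,
$$

where $g_\varepsilon$ is uniformly bounded and converges to $\tau g$ in $L^1$. By (2.2) and Lemma 3.2, the conditional expectation of this term given $\mathcal S$ differs from $\tau B(g)$ by $o(1)$ in $L^2$.

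**Step 2: higher chaoses.** Let $\bar F_i$ be defined like $F_i$, with $|c_q|$ in place of $c_q$. Fix $p\le3$, $q\ge1$ and $|i-j|\ge2$.

The covariance of $J_qF_i^p$ and $J_qF_j^p$ is a sum of integrals of products of $\rho$. Each product has exactly $q$ factors joining the two blocks, and each such factor is $O((n|i-j|)^{-\theta})$. Between adjacent blocks, $\rho\gtrsim n^{-\theta}$. All the corresponding terms for $\bar F$ are nonnegative. Hence

$$
\big|\mathbb E[J_qF_i^p\,J_qF_j^p]\big|\lesssim|i-j|^{-q\theta}\operatorname{Cov}(\bar F_0^p,\bar F_1^p)\lesssim|i-j|^{-q\theta}\eta_n.\tag{4.1}
$$

The last inequality uses conditional independence and (3.1) for $\bar F$.

Conditioning both variables on $\mathcal S$ does not change the covariance in (4.1). The terms with $|i-j|\le1$ are $O(\eta_n)$ after conditioning, by (3.1) and because conditioning commutes with $J_q$. Thus

$$
\Big\|\sum_{q\ge2}\mathbb E[J_qQ_\varepsilon(g)\mid\mathcal S]\Big\|_2^2\lesssim\eta_n\sum_{j=1}^Nj^{-2\theta}.
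$$

This tends to zero if $\theta>1/2$. If $\theta\le1/2$, then $k=2$ and $(m-1)\theta\ge1$. By (2.4), the bound is then $O(N^{-\theta}\log^2n)$.

**Step 3: fluctuations given $\mathcal S$.** Let

$$
\zeta_i=H_k(F_i)-\mathbb E[H_k(F_i)\mid\mathcal S],\qquad M_\varepsilon(g)=(k!N)^{-1/2}\sum_ig(i\delta)\zeta_i .
$$

Given $\mathcal S$, the $\zeta_i$ are independent and centred. They are bounded in $L^4$, and their conditional variances tend to $k!$ in $L^1$ by (3.1). Lyapunov's theorem, applied conditionally, gives

$$
\mathbb E\big[e^{itM_\varepsilon(g)}\mid\mathcal S\big]\to\exp\Big(-\frac{t^2}2\int_0^1g^2\Big)
$$

in probability. Since $Q_\varepsilon(g)=M_\varepsilon(g)+\mathbb E[Q_\varepsilon(g)\mid\mathcal S]$, convergence in law follows. The moment bounds follow from (W1). ∎

For two expressions depending on $\varphi$, we write $\simeq$ if they differ by at most $o(1)\|\varphi(F)\|_2$, uniformly in $\varphi$. By density, $\mathbb E[Z\varphi(F)]\simeq0$ implies $\mathbb E[Z\mid\mathcal D]\to0$ in $L^2$.

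**Proposition 4.2.** *Let $\psi,g\in C[0,1]$, and let $\Phi=B(g)^p$ for an integer $p\ge0$. Then*

$$
\frac1{\sqrt{k!\,N}}\sum_i\psi(i\delta)\,\mathbb E[\Phi\,\partial_i^k\varphi(F)]\simeq\mathbb E\big[\Phi\,\big(Q_\varepsilon(\psi)-\tau B(\psi)\big)\varphi(F)\big].
$$

*Proof.* Let $\tilde\Phi=\mathbb E[B(g)\mid\mathcal S]^p$. By Lemma 3.2, $\Phi-\tilde\Phi$ tends to zero in every $L^r$. We may therefore replace $\Phi$ by $\tilde\Phi$ on both sides, using Lemma 3.1 on the left. By Lemma 3.3, the left side becomes

$$
\mathbb E\Big[\tilde\Phi\,\varphi(F)\,(k!N)^{-1/2}\sum_i\psi(i\delta)\Lambda_i\Big].
$$

The variables $\Lambda_i-\zeta_i$ are conditionally independent and centred, and they tend to zero in $L^4$ uniformly in $i$. So the normalized sum differs from $M_\varepsilon(\psi)$ by $o(1)$ in $L^4$. By Proposition 4.1 and (W1), $M_\varepsilon(\psi)$ differs from $Q_\varepsilon(\psi)-\tau B(\psi)$ by $o(1)$ in $L^4$. Hölder's inequality concludes the proof. ∎

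## 5 The optimal filter under subsampling

**Theorem 5.1.** *Assume* (A$_k$) *for $k=2$ or $k=3$. Let $\delta=\delta(\varepsilon)\in(0,1]$ satisfy*

$$
\varepsilon^{k-2H}/\delta^{k-1}\to\lambda\in[0,\infty],
$$

*and let $\Phi$ be any square-integrable functional of $(B_t)_{t\in[0,1]}$.*

1. *If $\lambda=0$, then $\operatorname{mmse}_{\varepsilon,\delta}(\Phi)\to\operatorname{Var}\Phi$.*
2. *If $0<\lambda<\infty$, then $\operatorname{mmse}_{\varepsilon,\delta}(\Phi)\to\operatorname{mmse}^\tau(\Phi)$, with $\tau=b_k\sqrt{\lambda/k!}$. Moreover, let $g\in C[0,1]$ and define $f,v$ by (2.5). Then*
$$
\big\|\mathbb E[B(g)\mid\mathcal D]-\tau Q_\varepsilon(Kf)\big\|_2\to0,
$$
*and the conditional law of $B(g)-\tau Q_\varepsilon(Kf)$ given $\mathcal D$ converges weakly, in probability, to $\mathcal N(0,v)$.*
3. *If $\lambda=\infty$ and $b_k\ne0$, then $\operatorname{mmse}_{\varepsilon,\delta}(\Phi)\to0$.*

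For example, if $\tau\neq0$, the optimal error for $B_1$ tends to $\tau^{-2}(1-\int_0^1f)$, where $f+\tau^2Kf=1$.

The remaining ingredient is the next lemma, proved in Appendix A. It says that a shift of the driver acts on the law of the data only through the $k$-th cumulants of the individual increments.

**Lemma 5.2.** *Let $f,g\in C[0,1]$, and let $\Phi=B(g)^p$ for an integer $p\ge0$. Under* (A$_k$), *at a critical step,*

$$
\mathbb E\big[(B(f)\Phi-D_f\Phi)\,\varphi(F)\big]\simeq\frac\tau{\sqrt{k!\,N}}\sum_iKf(i\delta)\,\mathbb E[\Phi\,\partial_i^k\varphi(F)].
$$

*If instead $G$ is even, $\theta>1/2$ and $\delta=\varepsilon^\alpha$ with $0<\alpha<1$, then the left side is $\simeq0$.*

*Proof of Theorem 5.1.* **Step 1: the conditional law.** Suppose $0<\lambda<\infty$. Fix $g$, define $f,v$ by (2.5), and set

$$
V=B(g)-\tau Q_\varepsilon(Kf)=B(f)-\tau\big(Q_\varepsilon(Kf)-\tau B(Kf)\big).
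$$

Note that $D_fB(g)=v$. Lemma 5.2 and Proposition 4.2 give

$$
\mathbb E\big[VB(g)^p-pv\,B(g)^{p-1}\mid\mathcal D\big]\to0\quad\text{in }L^2.\tag{5.1}
$$

The case $p=0$ is the assertion about the conditional mean.

The difference $V-B(g)$ is $\mathcal D$-measurable and bounded in every $L^r$. Expanding $V^p$ by the binomial theorem, we deduce from (5.1) that

$$
\mathbb E[V^{p+1}\mid\mathcal D]-pv\,\mathbb E[V^{p-1}\mid\mathcal D]\to0\quad\text{in }L^1 .
$$

By induction, all conditional moments of $V$ converge in probability to those of $\mathcal N(0,v)$. The method of moments, applied along almost surely convergent subsequences, gives convergence of the conditional law.

**Step 2: general functionals.** Step 1 shows that

$$
\mathbb E[e^{iB(g)}\mid\mathcal D]-\exp\big(i\tau Q_\varepsilon(Kf)-v/2\big)\to0\quad\text{in }L^2 .
$$

The map $g\mapsto Q_\varepsilon(Kf)$ is linear. Comparing with (2.6) and using Proposition 4.1, we obtain

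$$
\mathbb E\big|\mathbb E[\Phi\mid\mathcal D]\big|^2\to\mathbb E\big|\mathbb E[\Phi\mid Q^\tau]\big|^2
$$

for every linear combination $\Phi$ of exponentials $e^{iB(g)}$. Conditional expectations are contractions, so density extends this to all $\Phi$. This proves (2).

**Step 3: away from the critical step.** Fix $\lambda'\in(0,\infty)$ and put $\tau'=b_k\sqrt{\lambda'/k!}$.

If $\lambda=0$, choose integers $M_\varepsilon\to\infty$ such that the step $\delta/M_\varepsilon$ is critical with parameter $\lambda'$. The refined data contain the original data, so

$$
\liminf\operatorname{mmse}_{\varepsilon,\delta}(\Phi)\ge\operatorname{mmse}^{\tau'}(\Phi).
$$

Letting $\lambda'\to0$ and using (2.7) proves (1).

If $\lambda=\infty$, choose $M_\varepsilon$ so that $M_\varepsilon\delta$ is critical with parameter $\lambda'$. Discarding observations gives

$$
\limsup\operatorname{mmse}_{\varepsilon,\delta}(\Phi)\le\operatorname{mmse}^{\tau'}(\Phi).
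$$

Letting $\lambda'\to\infty$ proves (3). ∎

## 6 Application to Hermite polynomials and to the smallest rank

Suppose that all $c_q$ are nonnegative. Since $\rho>0$, we have $b_2>0$ as soon as two consecutive coefficients are nonzero. If $G$ is odd and $H<3/4$, then $b_3>0$, because there is a loopless multigraph with degrees $m-1,m,m$.

Thus for $G=H_m$ with $m\ge3$ odd and $H<3/4$, the threshold is exactly $\delta\asymp\varepsilon^{3/2-H}$. The next theorem settles the even Hermite polynomials in the same range of $H$. Symmetry alone gives $\mathbb E[B_t\mid\mathcal D]=0$ for them, but it says nothing about functionals such as $|B_1|$.

**Theorem 6.1.** *Let $G$ be even, $H<3/4$ and $\delta=\varepsilon^\alpha$ with $0<\alpha<1$. Then $\operatorname{mmse}_{\varepsilon,\delta}(\Phi)\to\operatorname{Var}\Phi$ for every square-integrable $\Phi$.*

*Proof.* The last part of Lemma 5.2, with $f=g$, gives (5.1) with $V=B(g)$. Steps 1 and 2 above then apply with $\tau=0$. ∎

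Finally, hypothesis (A$_2$) cannot simply be dropped. Close to the Hermite regime, the driver is visible at steps much coarser than $\varepsilon^\theta$.

**Proposition 6.2.** *Let $m\ge3$ be odd and all $c_q\ge0$. Suppose that $x=m\theta-1$ satisfies $0<x<\theta^2/3$. If $\delta=\varepsilon^{\theta/(1+\theta)}$, then $\operatorname{mmse}_{\varepsilon,\delta}(\Phi)\to0$ for every square-integrable $\Phi$.*

*Proof.* Here $\theta<1/2$ and $N\asymp n^\theta$, so $n^{3x}=o(N^\theta)$. Fix $t\in(0,1]$ and let $S=\sum_{i<Nt}(F_i^3-\mathbb EF_i^3)$.

We have $J_1F_i^3=\int_{T_i}a(s-in)Y_s\,ds$, with $a(s)=3n^{-1/2}\mathbb E[F_0^2G'(Y_s)]\ge0$. Keeping only the diagram with degrees $m-1,m,m$ gives

$$
\bar a:=\int_0^na\gtrsim n^{3/2-(3m-1)\theta/2}=n^{(\theta-3x)/2}.
$$

The proof of (4.1) used only $m\theta>1$. Hence

$$
\|S-J_1S\|_2^2\lesssim N^{2-2\theta}=o(\bar a^2N^2\mu^2).
$$

Set $\Delta_i=\bar a^{-1}J_1F_i^3-n^{-1}\int_{T_i}Y$. Since $\operatorname{Var}F_i^3\lesssim1$, we have $\mathbb E\Delta_i^2\lesssim n^{3x-\theta}$. Each $\Delta_i$ integrates $Y$ against a difference of two probability measures on $T_i$. So for $|i-j|\ge2$, the covariance $\mathbb E\Delta_i\Delta_j$ is $O((n|i-j|)^{-\theta})$. It is $o((n|i-j|)^{-\theta})$ as $|i-j|\to\infty$, by the asymptotics of $\rho$. Therefore

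$$
\Big\|\sum_{i<Nt}\Delta_i\Big\|_2^2\lesssim Nn^{3x-\theta}+o(N^{2-\theta}n^{-\theta})=o(N^2\mu^2).
$$

By (2.2), $S/(\bar aN\mu)-B_t\to0$ in $L^2$. Bounded continuous functions of finitely many values of $B$ are dense, and the result follows. ∎

We have not determined the exact threshold in the ranges excluded by (A$_2$) and (A$_3$). When $b_k=0$, Theorem 5.1 gives only the impossibility statement. Non-polynomial couplings also remain open.

## Appendix A. Proof of Lemma 5.2

In all cases of the lemma, $n$ and $N$ grow like positive powers of $1/\varepsilon$, and $\mu^2\asymp(Nn)^{-\theta}$.

### A.1 The expansion

Following the iteration in [13], define arrays

$$
A^1_i=D_fF_i,\qquad A^{l+1}_{\mathbf i,j}=\langle-DL^{-1}A^l_{\mathbf i},DF_j\rangle,\qquad E^l_{\mathbf i}=-D_gL^{-1}A^l_{\mathbf i}.
$$

Put $\Phi'=pB(g)^{p-1}$. By duality, the left side of the lemma equals $\mathbb E\langle\Phi A^1,\nabla\varphi(F)\rangle$. Repeated use of (W3) shows that, for any fixed $M$, it equals

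$$
\sum_{l<M}\mathbb E\big\langle\Phi\,\mathbb EA^l+\Phi'E^l,\nabla^l\varphi(F)\big\rangle+\mathbb E\big\langle\Phi A^M,\nabla^M\varphi(F)\big\rangle.\tag{A.1}
$$

By Lemma 3.1 and (W1), we may discard any array whose norm tends to zero. We shall show that only $\mathbb EA^k$ survives, and that nothing survives in the even case.

### A.2 Diagrams

A *diagram* is a connected loopless multigraph on $\{1,\dots,l\}$ whose vertices also carry *root legs* and *free legs*. The degree of each vertex, counting all edges and legs, must be an index $q$ with $c_q\ne0$. The associated array is

$$
R_{\mathbf i}=n^{-l/2}\int_{T_{i_1}\times\dots\times T_{i_l}}\ \prod_{\text{edges }ab}\rho(s_a-s_b)\prod_{\text{root legs at }a}\mu\psi(s_a)\ \ I_u\Big(\bigotimes_{\text{free legs at }a}y_{s_a}\Big)ds .
$$

Here $u$ is the number of free legs, and each $\psi$ is one of the bounded functions $\psi_f,\psi_g$ from (2.1). Let $r$ be the number of root legs.

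The array $A^l$ is a linear combination of diagrams with $r=1$, with coefficients independent of $\varepsilon$. Indeed, the recursion joins one free leg to a new vertex, and the product formula may join further free legs to that vertex. Applying $D_g$ turns a free leg into a root leg, so $E^l$ is a combination of diagrams with $r=2$. The mean $\mathbb EA^l$ consists of the diagrams without free legs.

To compute $\mathbb ER_{\mathbf i}^2$, take two copies of the diagram and match their free legs in all possible ways. For a set $S$ of vertices of the resulting graph, let $e(S)$ count the edges and root legs leaving $S$. Define its weight by

$$
\omega(S)=2-|S|-\theta e(S).
$$

Let $\Omega$ be the maximum of $\frac12\sum_{S\in\pi}\omega(S)$ over all matchings and all partitions $\pi$ of the $2l$ vertices. We claim that

$$
\|R\|^2\lesssim(\log n)^{O(1)}\,N^{\,1-r\theta+(l-1)(1-2\theta)_+}\;n^{\Omega}.\tag{A.2}
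$$

To see this, let $\bar s=\operatorname{dist}(s,2n\mathbb Z)$. This map is $1$-Lipschitz and sends each block isometrically onto $[0,n]$. Treating $|i-j|\le1$ and $|i-j|\ge2$ separately gives

$$
\rho(s-t)\lesssim\langle i-j\rangle^{-\theta}\langle\bar s-\bar t\rangle^{-\theta},\qquad s\in T_i,\ t\in T_j .
$$

Keep the factors $\langle i-j\rangle^{-\theta}$ only along a spanning tree, chosen to be the same in both copies. Their sum over $\mathbf i$ is at most

$$
N\Big(\sum_{|j|\le N}\langle j\rangle^{-2\theta}\Big)^{l-1}.
$$

Bound the remaining integral over $[0,n]^{2l}$ by Lemma B.1. Including the prefactor $n^{-l}\mu^{2r}$ gives (A.2).

If there are no free legs, the integral factorizes over the two copies. In that case we may take $\Omega=\max_\pi\sum_{S\in\pi}\omega(S)$, over partitions of a single copy.

Each copy is connected and has a root leg, so $e(S)\ge1$ for every nonempty $S$. Consequently

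$$
\omega(S)\le1-m\theta<0\quad(|S|=1),\qquad\omega(S)\le2-|S|-\theta<0\quad(|S|\ge2).\tag{A.3}
$$

Note also that $\mathbb EA^1=0$, because $m\ge2$.

### A.3 The case $\theta>1/2$

**The arrays $E^l$.** Here $r=2$ and $\Omega<0$. By (A.2), $\|E^l\|^2\lesssim N^{1-2\theta}(\log n)^{O(1)}\to0$.

**The remainder.** By (A.3), $\omega(S)\le-\eta|S|$ with $\eta=\min(m\theta-1,\theta/2,1/3)$. Thus $\Omega\le-\eta M$ for every diagram in $A^M$. Choosing $M>k$ large enough gives $\|A^M\|\to0$.

**The means.** A diagram in $\mathbb EA^l$ has one root leg and no free legs, so the sum of its degrees is odd. If $G$ is even, no such diagram exists. This proves the last assertion of the lemma.

In the other cases, (2.4) and (A.2) show that a diagram is negligible if $\Omega<-(\theta+k-2)$. We check this for $l\neq k$.

Let $k=2$, so that $l\ge3$, and consider a partition.

* If some class has at least three vertices, its weight is at most $-1-\theta$.
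* If some class is a pair, its weight is at most $-\theta$, and there is another class, of negative weight.
* If all classes are singletons, some vertex has odd degree, hence degree at least $3$. Its weight is at most $1-3\theta<-\theta$.

In every case the total weight is less than $-\theta$.

Let $k=3$. All degrees are odd, so $l$ is odd and hence $l\ge5$. Moreover, $e(S)\equiv|S|\pmod2$. Singletons have weight at most $1-3\theta<-1/2$, and pairs have weight at most $-2\theta<-1$. Larger classes have weight less than $3/2-|S|\le-|S|/2$. Thus $\Omega<-l/2\le-5/2<-(\theta+1)$.

### A.4 The case $\theta\le1/2$

Here $k=2$, $1-m\theta\le-\theta$ and $N^{1-\theta}\asymp n^\theta$. Take $M=2$ in (A.1).

For $E^1$, the doubled graph has two vertices and four root legs. Hence $\Omega\le\max(1-m\theta,-2\theta)\le-\theta$, and

$$
\|E^1\|^2\lesssim(\log n)^{O(1)}N^{1-2\theta}n^{-\theta}\asymp(\log n)^{O(1)}N^{-\theta}\to0 .
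$$

The diagrams in $A^2-\mathbb EA^2$ have free legs, so their two copies are joined by an edge. We claim that $\omega(S)\le-\theta|S|$ for every class.

For $|S|=1,3,4$ this follows from (A.3). If $S$ is a whole copy, then a root leg and a matching edge leave it. If $S$ is a pair meeting both copies, an edge leaves it within each copy. In both cases $e(S)\ge2$, which proves the claim.

Hence $\Omega\le-2\theta$, and

$$
\|A^2-\mathbb EA^2\|^2\lesssim(\log n)^{O(1)}N^{2-3\theta}n^{-2\theta}\asymp(\log n)^{O(1)}N^{-\theta}\to0 .
$$

### A.5 The surviving term

By Lemma 2.1, there is a function $\Theta\in L^1(\mathbb R^{k-1})$, independent of $\varepsilon$, such that

$$
\mathbb EA^k_{\mathbf i}=\mu n^{-k/2}\int_{T_{i_1}\times\dots\times T_{i_k}}\psi_f(s_1)\,\Theta(s_2-s_1,\dots,s_k-s_1)\,ds .
$$

Fix $i_1=i$. For an off-diagonal entry, one of the differences $s_a-s_1$ is at least the distance from $s_1$ to the boundary of $T_i$, in absolute value. The absolute values of these entries therefore sum to $o(\mu n^{1-k/2})=o(N^{-1/2})$, uniformly in $i$. So the off-diagonal part of $\mathbb EA^k$ has norm $o(1)$.

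On the diagonal, (W3) gives

$$
\mathbb EA^2_{ii}=\mathbb E[F_i\,D_fF_i],\qquad\mathbb EA^3_{iii}=\mathbb E[F_iA^2_{ii}]=\tfrac12\mathbb E[F_i^2\,D_fF_i].
$$

By (2.1), (2.3) and (2.4), uniformly in $i$,

$$
\mathbb EA^k_{i\cdots i}=\frac1{k!}\mathbb E\,D_fH_k(F_i)=\frac{\tau\,Kf(i\delta)}{\sqrt{k!\,N}}+o(N^{-1/2}).
$$

The error again has norm $o(1)$. Substituting in (A.1) proves the lemma. ∎

## Appendix B. A power counting lemma

The following is an elementary form of Weinberg's power counting principle [18].

**Lemma B.1.** *For a loopless multigraph with vertex set $V$ and $n\ge2$,*

$$
\int_{[0,n]^V}\prod_{\text{edges }ab}\langle s_a-s_b\rangle^{-\theta}ds\lesssim(\log n)^{|V|-1}\max_\pi n^{|\pi|-\theta e(\pi)}.
$$

*The maximum is over partitions of $V$, and $e(\pi)$ counts the edges joining different classes.*

*Proof.* Fix the order of the points. The position of the leftmost one contributes a factor of at most $n$. Write the consecutive gaps as $(1+n)^{t_j}-1$, with $t_j\in[0,1]$. The Jacobian is $\log(1+n)^{|V|-1}(1+n)^{\sum_jt_j}$.

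For an edge $ab$, we have $\langle s_a-s_b\rangle\ge(1+n)^{t_{ab}}$, where $t_{ab}$ is the largest $t_j$ among the gaps between its endpoints. Let $\pi_z$ be the partition obtained by cutting at the gaps with $t_j>z$. The total exponent of $1+n$ is at most

$$
1+\sum_jt_j-\theta\sum_{ab}t_{ab}=\int_0^1\big(|\pi_z|-\theta e(\pi_z)\big)\,dz\le\max_\pi\big(|\pi|-\theta e(\pi)\big).
$$

Integrating over the $t_j$ and summing over the orders gives the result. ∎
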